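# Distributed Zero-Delay Relaying in Generic Interference Channels: O(K log(1/ε)) Relays Recover a Fraction 1−ε of the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $K$ interfering links helped by $N$ single-antenna, zero-delay relays that know the channel gains but neither cooperate nor hear one another. Neutralizing the cross links one by one takes $K(K-1)$ such relays. We show that, for almost all gains, $dK$ relays give every user $1-2^{-d}$ degrees of freedom, even in a single static band. The number of relays needed for any fixed fraction in $(1/2,1)$ of the interference-free degrees of freedom is therefore linear in $K$. With sufficiently many bands, linear relays that mix the bands come arbitrarily close to the same value whatever the other sources transmit, given a relay power proportional to the source power. Every Nash equilibrium of the power allocation game inherits this guarantee. For many Rayleigh-fading bands, under a spectral mask and with relay power $O(P\log P)$, we show that $2K\lceil\log_2\log_2P\rceil$ relays keep every equilibrium rate above $\log_2P$ minus a universal constant.

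## I. Introduction

An operator who does not control the transmitters of a network can still add relays to it. Belmega, Djeumou and Lasaulce [1] studied this situation for two links and one relay. Their transmitters allocate power selfishly over several bands and their receivers use single-user decoding. One of their protocols is zero-delay scalar amplify-and-forward (ZDSAF). They gave conditions for the existence of a Nash equilibrium (NE), and proposed treating the operator as a Stackelberg leader who tunes the relay to make the equilibrium efficient. This raises a basic question: how many relays must the operator deploy so that $K$ selfish links perform almost as if they did not interfere?

Without relays, a generic $K$-user interference channel has $K/2$ degrees of freedom (DoF) [2], [3], and relays with a processing delay do not change this value [4]. Zero-delay relays do, as Lee and Jafar showed for $K=2$ [5]. For general $K$, the standard method is neutralization, in which the relay gains solve one linear equation per cross link [6], [7]. With distributed single-antenna relays it reaches $K$ DoF when $N=K(K-1)$ [7]. The same quadratic count governs active reflecting surfaces [8], [9].

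The closest work is [10]. Its linear zero-delay relays may mix frequency bands, and its non-coordinated case is the linear model used here. Its achievable DoF in that case are well below those it obtains with cooperating antennas. To our knowledge, no earlier scheme attains a fixed fraction larger than $1/2$ of the $K$ DoF with $o(K^2)$ distributed relays. In two-hop networks $K$ relays suffice [11], but there no direct link has to be cancelled.

We show that the quadratic count is unnecessary once any fixed fraction of the signal space may be given up. In our protocol the relays *copy* the interference instead of cancelling it. Each group of $K$ relays halves the dimension that the interference occupies, and the halvings multiply. Under the model of Sec. II, we obtain three results.

1. In a single band with almost any gains, $dK$ memoryless nonlinear relays achieve $(1-2^{-d})K$ DoF (Theorem 3.2). The linear order in $K$ is optimal.
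2. With enough bands and almost any gains, $dK$ linear relays secure $1-2^{-d}-\delta$ DoF for each user against every behavior of the others, and hence at every NE (Theorem 4.1).
3. With many Rayleigh-fading bands, $2dK$ linear relays give a finite-power guarantee whose constant does not depend on $K$ or $d$ (Theorem 4.3).

Several ingredients are borrowed. Polynomial signal spaces come from [2], and their single-band version from [3]. Relays that recover the coefficients of a polynomial and re-emit them on other monomials appear in [11]. Matching a channel state with its inverse is used in [12], [13], and matching states so that interference repeats is the idea of [14]. The new step is a family of commuting involutions of the channel gains, one per relay group, whose effects multiply in the presence of direct links.

Sec. II gives the model. Sec. III presents the protocol, its single-band rates and the converse bounds. Sec. IV treats the multi-band game. Sec. V compares relay counts, and Sec. VI lists what remains open. The longer proofs are in the appendices.

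## II. System Model

There are $K\ge2$ sources, $K$ destinations, $N$ relays and $Q$ bands. Every node has one antenna. In band $q$, the relays and the destinations respectively observe

$$
Y_R^{(q)}=F^{(q)}X^{(q)}+Z_R^{(q)},\qquad
Y^{(q)}=H^{(q)}X^{(q)}+G^{(q)}X_R^{(q)}+Z^{(q)}. \tag{1}
$$

The complex matrices $H^{(q)}$, $G^{(q)}$, $F^{(q)}$ have sizes $K\times K$, $K\times N$, $N\times K$, with rows indexing receivers. They are static and known to all nodes. The noises are i.i.d. $\mathcal{CN}(0,1)$. The total power over the bands is at most $QP$ for each source and $QP_r$ for each relay.

The relays are full-duplex and have zero delay: the output of relay $m$ at time $t$ is a function of its own observations up to and including time $t$. As in [7], the relays do not hear one another. The same equations describe a two-hop network in which $H$ is created by fixed repeaters placed in the same layer as the relays [5].

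A relay is *linear* if it sends $A_mY_{R,m}$, where $Y_{R,m}\in\mathbb C^Q$ is its current observation and $A_m$ is a $Q\times Q$ matrix. ZDSAF is the case of diagonal $A_m$. With linear relays, destination $i$ receives $\sum_jE_{ij}X_j$ plus Gaussian noise of covariance $\Sigma_i$, where

$$
E_{ij}=[H_{ij}]+\sum_m[G_{im}]A_m[F_{mj}],\qquad
\Sigma_i=I+\sum_m[G_{im}]A_mA_m^*[G_{im}]^*. \tag{2}
$$

Rates are in bits per band and channel use. The sum DoF is the upper limit, as $P\to\infty$, of the sum capacity divided by $\log P$, with $P_r/P$ held at any positive constant.

**Notational conventions**

Logarithms are in base 2. For a band-dependent scalar $g$, we write $[g]=\mathrm{diag}(g^{(1)},\dots,g^{(Q)})$. The matrix $\hat H$ is $H$ with its diagonal set to zero. The symbol $^*$ denotes the conjugate transpose, and $\|\cdot\|$ the Euclidean or operator norm. "Almost all" refers to Lebesgue measure. Throughout, $d\ge1$ is an integer.

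## III. Achievable Rates for Single-Band Interference Relay Channels

### A. The swap-and-forward protocol

Form $d$ groups of $K$ relays and keep any other relay silent. Let $G_\ell$ and $F_\ell$ be the $K\times K$ gain matrices of group $\ell$, and put

$$
G'_\ell=\hat HF_\ell^{-1},\qquad \omega=(\hat H,G_1,G_1',\dots,G_d,G_d').
$$

The determinant of $\hat H$ is a nonzero polynomial, as a cyclic permutation matrix shows. The passage from the gains to $\omega$ is thus a diffeomorphism between open sets of full measure, and it preserves null sets. We assume from now on that all these matrices are invertible.

To see the idea, imagine a second band with the same $\omega$, except that $G_\ell$ and $G'_\ell$ are swapped. Let each relay of group $\ell$ forward its observation from either band into the other. Since $G'_\ell F_\ell=\hat H$, the interference of each band is reproduced in the other one. Both bands now carry the same interference, so it occupies one dimension out of two. With $d$ groups and the $2^d$ bands obtained by all possible swaps, it can be made to occupy one dimension out of $2^d$.

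A given channel does not contain these companion bands. We emulate them with polynomials, which have a value at every swapped version of $\omega$.

Regard the $v=K(K-1)+2dK^2$ free entries of $\omega$ as indeterminates, and let $\mathcal R$ be their polynomial ring over $\mathbb C$. Let $\mathcal R_D$ be the subspace of degree at most $D$, whose dimension is $n_D=\binom{D+v}{v}$. Let $\sigma_\ell$ be the automorphism of $\mathcal R$ that swaps $G_\ell$ and $G_\ell'$. These involutions commute and generate a group $\Gamma$ of order $2^d$, which permutes the monomials. Let $b_D$ be the number of its orbits on the monomials of degree at most $D$. The orbit sums form a basis of the invariant polynomials in $\mathcal R_D$. Define

$$
T_\ell=\sigma_\ell\prod_{k<\ell}(1+\sigma_k),\qquad
T=\prod_{k\le d}(1+\sigma_k),\qquad
\tilde F_\ell=\mathrm{adj}(G'_\ell)\,\hat H .
$$

The entries of $\tilde F_\ell$ are integer polynomials of degree $K$. At the actual gains, $\tilde F_\ell=\det(G'_\ell)F_\ell$.

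*Lemma 3.1 (Trace identity): For every $x\in\mathcal R^K$,*

$$
\hat Hx+\sum_{\ell=1}^d\frac{G_\ell\,T_\ell(\tilde F_\ell x)}{\det G_\ell}=T(\hat Hx), \tag{3}
$$

*where $T_\ell$ and $T$ act entry by entry. The entries of the right-hand side are $\Gamma$-invariant. Moreover, as $D\to\infty$, we have $n_{D+k}/n_D\to1$ for fixed $k$, and $b_D/n_D\to2^{-d}$.*

*Proof:* The matrix $\tilde F_\ell$ is fixed by $\sigma_k$ for $k\ne\ell$, and $\sigma_\ell\tilde F_\ell=\mathrm{adj}(G_\ell)\hat H$. Since $\hat H$ is fixed by $\Gamma$,

$$
G_\ell T_\ell(\tilde F_\ell x)=G_\ell\,\mathrm{adj}(G_\ell)\hat H\,T_\ell x=\det(G_\ell)\,T_\ell(\hat Hx).
$$

The sum $1+\sum_\ell T_\ell$ telescopes to $T=\sum_{\gamma\in\Gamma}\gamma$. This gives (3) and the invariance.

The first limit follows from the formula for $n_D$. A monomial fixed by a given $\gamma\neq1$ has equal exponents on two given variables, so $\gamma$ fixes $O(D^{v-1})$ monomials of degree at most $D$. Burnside's lemma gives the second limit. ∎

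The entrywise action of $T_\ell$ is what makes the protocol distributed. A relay of group $\ell$ only needs its own entry of $\tilde F_\ell x$, which is a scaled version of what it hears.

### B. Transmission rates

*Theorem 3.2:* [Rates with $dK$ relays] *Let $Q=1$, $N\ge dK$ and $P_r=P$. For almost all gains and every $\delta>0$, the rates*

$$
R_i=(1-2^{-d}-\delta)\log P,\qquad i=1,\dots,K,
$$

*are simultaneously achievable for all large $P$, with memoryless relays and single-user decoding. In particular, the sum DoF is at least $(1-2^{-d})K$.*

The proof is given in Appendix A. The sources encode their data in the integer coefficients of a polynomial. Each relay detects the polynomial it receives and applies $T_\ell$.

### C. The number of relays needed

The next bounds use standard genie arguments and serve to calibrate Theorem 3.2. The second is the analogue of a bound of [8] for active reflecting surfaces.

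*Theorem 3.3:* [Converse bounds] *For every $Q$ and almost all gains:*

*(i) with arbitrary zero-delay relays, the sum DoF is at most $\lceil(K+N)/2\rceil$;*

*(ii) with ZDSAF relays whose gains do not depend on $P$, the sum DoF is at most $\frac K2+\frac{N}{2(K-1)}$.*

The proof is in Appendix B. Combining the two theorems gives the following.

*Corollary 3.4: Let $Q=1$ and $0<\varepsilon<1/2$. The least number $N^*$ of zero-delay relays for which the sum DoF is at least $(1-\varepsilon)K$ for almost all gains satisfies*

$$
(1-2\varepsilon)K-1\ \le\ N^*\ \le\ K\lceil\log(1/\varepsilon)\rceil .
$$

Thus $N^*=\Theta(K)$ for fixed $\varepsilon$, while ZDSAF with fixed gains needs at least $(1-2\varepsilon)K(K-1)$ relays. Taking $d=\lceil\log K\rceil$ shows that $K\lceil\log K\rceil$ relays leave the whole network at most one DoF short of the interference-free value.

## IV. Power Allocation Games in Multi-Band Interference Relay Channels

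In Theorem 3.2 the sources follow a prescribed signalling scheme. We now let them be selfish.

### A. The game

The operator first chooses linear relays. As in [1], source $i$ then chooses power fractions $\theta_i^{(q)}\ge0$ with $\sum_q\theta_i^{(q)}\le1$, and uses a Gaussian codebook of covariance $QP[\theta_i]$. Destination $i$ treats interference as noise. The utility of source $i$ is

$$
u_i(\theta_i,\theta_{-i})=\frac1Q\log\frac{\det\!\big(C_i+QP\,E_{ii}[\theta_i]E_{ii}^*\big)}{\det C_i},
\qquad C_i=\Sigma_i+QP\sum_{j\ne i}E_{ij}[\theta_j]E_{ij}^* .
$$

It is continuous, and concave in $\theta_i$. A pure NE therefore exists by Rosen's theorem [15].

Write $\theta^{\mathrm{fl}}=(1/Q,\dots,1/Q)$ for the flat allocation. Let $\mathcal I_i\subset\mathbb C^Q$ be the sum of the ranges of the $E_{ij}$, $j\ne i$. This subspace contains all the interference at destination $i$, whatever the other sources send.

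### B. Equilibrium analysis for generic gains

*Theorem 4.1:* [Guaranteed rates] *Let $N\ge dK$ and $\delta>0$. There is $Q_0(K,d,\delta)$ such that, for every $Q\ge Q_0$ and almost all gains, there exist linear relays and a constant $c$, both independent of $P$, with the following properties.*

*(i) For every $i$, $\dim\mathcal I_i\le(2^{-d}+\delta)Q$.*

*(ii) For every $P\ge1$, every $i$ and every $\theta_{-i}$,*

$$
u_i(\theta^{\mathrm{fl}},\theta_{-i})\ge(1-2^{-d}-\delta)\log P-c. \tag{4}
$$

*This remains true if destination $i$ first projects its observation onto $\mathcal I_i^\perp$.*

*(iii) For $P\ge1$, the relay power constraints hold for every strategy profile if $P_r\ge cP$.*

The proof is given in Appendix C. The constant $c$ depends on the gains.

*Corollary 4.2:* [Efficiency and convergence] *In the setting of Theorem 4.1, let $P_r=cP$ and $\delta<1-2^{-d}$.*

*(i) Every best response, and hence every NE, gives the user at least the right-hand side of (4).*

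*(ii) The ratio of the sum capacity, over all codes and all zero-delay relays, to the worst equilibrium sum rate has upper limit at most $(1-2^{-d}-\delta)^{-1}$ as $P\to\infty$.*

*(iii) If each destination projects onto $\mathcal I_i^\perp$, every user has a dominant strategy and the equilibrium rates are unique. Best-response dynamics then reach an NE once each user has moved.*

*Proof:* A best response is at least as good as $\theta^{\mathrm{fl}}$, which gives (i). Each destination has one antenna and receives power $O(P)$ per band, so no rate exceeds $\log P+O(1)$. This gives (ii). After the projection, $u_i$ does not depend on $\theta_{-i}$, which gives (iii). ∎

No weak-interference condition is needed, and the sources do not align their signals. The alignment is done entirely by the relays.

### C. Equilibrium analysis for Rayleigh fading

For Rayleigh fading and large $Q$, approximate companion bands can be found among the actual bands. This gives control of the constants.

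*Theorem 4.3:* [Finite-power guarantee] *There are universal constants $c_1,\kappa$ with the following property. Let the gains in bands $q=1,2,\dots$ be i.i.d. $\mathcal{CN}(0,1)$. Fix $P\ge1$, $\mu\ge1$ and $N\ge2dK$. Restrict the strategies by the spectral mask $\theta_i^{(q)}\le\mu/Q$, and let $P_r\ge2^d\kappa(1+\mu P)$. Almost surely, for all large $Q$, there are linear relays that meet their power constraints for every strategy profile and satisfy*

$$
u_i(\theta^{\mathrm{fl}},\theta_{-i})\ge(1-2^{-d})\log P-c_1\qquad\text{for all } i \text{ and }\theta_{-i}.
$$

*In particular, every NE gives every user at least this rate.*

The proof is in Appendix D. The mask is used only to bound the relay power.

For $P\ge4$, take $d=\lceil\log\log P\rceil$. Then $2K\lceil\log\log P\rceil$ relays of power $O(\mu P\log P)$ give every user at least $\log P-c_1-1$ at every NE. This is the capacity of an isolated unit-gain link, up to a number of bits that depends neither on $K$ nor on $P$.

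## V. Numerical Illustration

The table evaluates Theorem 3.3 and Corollary 3.4 for $K=100$. Its entries are relay counts obtained from the formulas, not from simulation.

| Sum DoF | Necessary, any relays | Sufficient, swap-and-forward | Necessary, fixed-gain ZDSAF |
|---|---|---|---|
| $\frac34K$ | 49 | 200 | 4950 |
| $\frac78K$ | 74 | 300 | 7425 |
| $\frac{31}{32}K$ | 93 | 500 | 9282 |
| $\frac{127}{128}K$ | 98 | 700 | 9746 |

## VI. Conclusion

For generic gains, a number of distributed zero-delay relays linear in $K$ recovers any fixed fraction, below one, of the interference-free DoF. With enough bands, linear relays do so at every equilibrium of the power allocation game.

Three limitations remain. First, the bounds of Corollary 3.4 differ by a factor of order $\log(1/\varepsilon)$ for small $\varepsilon$, and we do not know whether this factor is needed. Second, as with other asymptotic alignment schemes, the constructions need exact channel knowledge and a very large power or number of bands. Third, the effect of links between the relays has not been analyzed.

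## Appendix A
### Proof of Theorem 3.2 (rates with $dK$ relays)

**A Diophantine bound**

We use Kleinbock's theorem [16, Theorem 1.1] in the following form. Let $f_1,\dots,f_{n-1}$ be holomorphic on a domain of $\mathbb C^k$, with $1,f_1,\dots,f_{n-1}$ linearly independent over $\mathbb R$. For almost every $z$ and every $\nu>(n-2)/2$, the inequality $|p+\sum_jq_jf_j(z)|\le\|q\|_\infty^{-\nu}$ has finitely many integer solutions with $q\neq0$.

Let $\varphi_1=1,\varphi_2,\dots,\varphi_n$ be linearly independent polynomials. For almost every $z$, no nontrivial integer combination of them vanishes at $z$. Taking $\nu=n/2$, we obtain for almost every $z$ a constant $c(z)>0$ such that

$$
\Big|\sum_jq_j\varphi_j(z)\Big|\ge c(z)\,\|q\|_\infty^{-n/2}\qquad\text{for all }q\in\mathbb Z^n\setminus\{0\}. \tag{5}
$$

Put $n=n_{D+K}$ and $s=n-b_{D+1}$. By Lemma 3.1, $s/(n+4)\to1-2^{-d}$, and $0<s\le n_D$ for large $D$. For each such $D$, fix a set $\mathcal M$ of $s$ monomials of degree at most $D$. We apply (5), in the variables $(\omega,H_{11},\dots,H_{KK})$, to the following families:

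- the $n$ monomials of $\mathcal R_{D+K}$;
- for each $i$, the $b_{D+1}$ orbit sums in $\mathcal R_{D+1}$ together with the $s$ products $H_{ii}\phi$, $\phi\in\mathcal M$.

Each family has $n$ elements and contains $1$. The second is linearly independent because $H_{ii}$ is a separate variable. There are countably many families in all, so (5) holds for all of them at almost every channel. Fix such a channel, and fix $D$ with $s/(n+4)>1-2^{-d}-\delta$. The constants $C,C'$ below do not depend on $P$.

**Sources**

Let $M$ be a large integer and $\lambda=M^{n/2+1}$. Source $i$ forms a polynomial $x_i$ supported on $\mathcal M$, with independent coefficients uniform on $\{-M,\dots,M\}$. It sends $\lambda x_i(\omega)$.

**Relays**

The $m$-th relay of group $\ell$ multiplies its observation by $\det G'_\ell$. The result is $\lambda p(\omega)$ plus noise of fixed variance, where $p=(\tilde F_\ell x)_m\in\mathcal R_{D+K}$ has integer coefficients of modulus at most $CM$.

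The relay chooses the polynomial $\hat p$ of this type for which $\lambda\hat p(\omega)$ is nearest. By (5), distinct candidates are at distance $\Omega(\lambda M^{-n/2})=\Omega(M)$. Hence $\hat p=p$ with probability $1-o(1)$. The relay sends

$$
\lambda\,(T_\ell\hat p)(\omega)/\det G_\ell .
$$

Whether or not an error occurs, all transmitted signals have modulus at most $C'M^{n/2+2}$. The power constraints therefore hold with $M=\lfloor(P/C'^2)^{1/(n+4)}\rfloor$.

**Destinations**

If no relay errs, (3) gives

$$
Y_i=\lambda H_{ii}\,x_i(\omega)+\lambda\,\big(T(\hat Hx)\big)_i(\omega)+Z_i .
$$

The noiseless part is $\lambda$ times an integer combination of the second family, with coefficients $O(M)$. By (5), destination $i$ recovers this combination, and thus $x_i$, with probability $1-o(1)$. Fano's inequality gives

$$
I(x_i;Y_i)\ge(1-o(1))\,s\log(2M+1)-1=\Big(\frac{s}{n+4}-o(1)\Big)\log P .
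$$

The resulting interference channel is memoryless. Independent random codebooks with single-user decoding achieve the rates $I(x_i;Y_i)$ simultaneously. ∎

## Appendix B
### Proof of Theorem 3.3 (converse bounds)

Let $w=(w_1,\dots,w_K)$ be the messages and $L$ the block length. Signals below are collected over the whole block. Terms written $O(L)$ are uniform in $P$, and terms $o(L)$ come from Fano's inequality.

**Part (i)**

We may assume $N<K$. Let $s=\lceil(K-N)/2\rceil$, let $S=\{1,\dots,s\}$, and let $\bar S$ be its complement. In each band, stack the submatrices $H_{S\bar S}$ and $F_{\cdot\bar S}$. The resulting matrix $B$ has $s+N$ rows and $K-s\le s+N$ columns, so it has full column rank for almost all gains. We have

$$
LQ\sum_iR_i\le I(w;Y_S,Y_R)+I(w;Y_{\bar S}\mid Y_S,Y_R,w_S)+o(L),
$$

because $w_S$ is decodable from $Y_S$. The first term is at most $LQ(s+N)\log P+O(L)$.

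For the second term, note that $Y_R$ determines $X_R$. The conditioning therefore reveals $BX_{\bar S}+(Z_S,Z_R)$ in each band. Applying a left inverse of $B$ gives $X_{\bar S}$, and hence $Y_{\bar S}$, up to noise of fixed variance. Since $Z_{\bar S}$ is independent of $(w,Y_S,Y_R)$, the second term is $O(L)$. Finally, $s+N=\lceil(K+N)/2\rceil$.

**Part (ii)**

The matrices $E_{ij}$ are now diagonal. Fix a band and $N+1$ cross links $(i,j)$. For almost all gains, the vector of their $H_{ij}$ lies outside the span of the $N$ vectors $(G_{im}F_{mj})$. So, whatever the relay gains, at most $N$ effective cross gains vanish in each band. If $z_{ij}$ counts the zero diagonal entries of $E_{ij}$, then $\sum_{i\ne j}z_{ij}\le NQ$.

Fix $i\ne j$ and condition on all other messages. Give destination $i$ a copy of $X_j$, with independent unit noise, in those $z_{ij}$ bands. Together with $w_i$, its observations then determine $X_j$ and $Y_j$ up to noise of fixed variance. The argument of part (i) yields

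$$
R_i+R_j\le(1+z_{ij}/Q)\log P+O(1).
$$

Summing over ordered pairs gives $2(K-1)\sum_iR_i\le(K(K-1)+N)\log P+O(1)$. ∎

## Appendix C
### Proof of Theorem 4.1 (guaranteed rates)

Let $D$ be the largest integer with $n_{D+K}\le Q$. By Lemma 3.1, as $Q\to\infty$,

$$
n_D/Q\to1,\qquad b_{D+1}/Q\to2^{-d}. \tag{6}
$$

Define $\mathrm{ev}:\mathcal R_{D+K}\to\mathbb C^Q$ by $\mathrm{ev}(p)=(p(\omega^{(q)}))_q$. Linearly independent polynomials can be separated by equally many evaluation points, so a maximal minor of this map is a nonzero polynomial in the $\omega^{(q)}$. Thus $\mathrm{ev}$ is injective for almost all gains. Let $\rho$ be a linear left inverse. We also assume that all $H_{ii}^{(q)}$ are nonzero.

Every relay $m$ of group $\ell$ uses the matrix

$$
A_m=[\det G_\ell]^{-1}\;\mathrm{ev}\circ T_\ell\circ\rho\;\,[\det G'_\ell].
$$

Suppose first that the inputs are $X_j=\mathrm{ev}(x_j)$ with $x_j\in\mathcal R_D$, and ignore the noise. After scaling by $[\det G_\ell']$, a relay of group $\ell$ holds the evaluation of its entry of $\tilde F_\ell x$. This entry lies in $\mathcal R_{D+K}$, so $\rho$ recovers it exactly. Evaluating (3) in each band gives

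$$
\sum_jE_{ij}\,\mathrm{ev}(x_j)=[H_{ii}]\,\mathrm{ev}(x_i)+\mathrm{ev}\big((T(\hat Hx))_i\big). \tag{7}
$$

Put $\mathcal V=\mathrm{ev}(\mathcal R_D)$, and let $\mathcal B$ be the image under $\mathrm{ev}$ of the invariants in $\mathcal R_{D+1}$. Taking a single $x_j$ nonzero in (7) shows that $E_{ij}\mathcal V\subset\mathcal B$ for $j\ne i$. Since $\hat H_{ii}=0$, it also shows that $E_{ii}=[H_{ii}]$ on $\mathcal V$.

The subspace $\mathcal V$ has codimension $Q-n_D$. For arbitrary inputs we therefore have

$$
\dim\mathcal I_i\le b_{D+1}+(K-1)(Q-n_D).
$$

Let $\Pi_i$ have orthonormal rows spanning the annihilator of $\mathcal I_i$. Since $E_{ii}$ is injective on $\mathcal V$,

$$
\mathrm{rank}(\Pi_iE_{ii})\ge n_D-\dim\mathcal I_i .
$$

By (6), there is $Q_0(K,d,\delta)$ beyond which $\dim\mathcal I_i\le(2^{-d}+\delta)Q$ and $\mathrm{rank}(\Pi_iE_{ii})\ge(1-2^{-d}-\delta)Q$. This proves (i).

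The utility is a Gaussian mutual information, so applying $\Pi_i$ cannot increase it. As $\Pi_iE_{ij}=0$ for $j\neq i$,

$$
u_i(\theta^{\mathrm{fl}},\theta_{-i})\ge\frac1Q\log\det\Big(I+\frac{P}{\|\Sigma_i\|}\,\Pi_iE_{ii}E_{ii}^*\Pi_i^*\Big).
$$

Neither $\Sigma_i$ nor the nonzero singular values of $\Pi_iE_{ii}$ depend on $P$. This proves (ii).

Finally, the total power of relay $m$ is at most $\|A_m\|^2Q\big(1+KP\max_{j,q}|F_{mj}^{(q)}|^2\big)$. Enlarging $c$ if necessary proves (iii). ∎

## Appendix D
### Proof of Theorem 4.3 (finite-power guarantee)

We use $d$ groups of $2K$ relays. Here a *Gaussian* matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. The swap of Sec. III does not preserve the Gaussian law, so we first replace it by a coupling that does.

**A coupling**

*Lemma D.1: Let $\hat H$ be a Gaussian $K\times K$ matrix with its diagonal set to zero. There are random $G\in\mathbb C^{K\times2K}$, $F\in\mathbb C^{2K\times K}$ and $a>0$ such that $aGF=\hat H$, and each of $G$ and $F$ is Gaussian conditionally on $\hat H$. For every row $g$ of $G$ and every row $f$ of $F$, the expectations of $a^2$, $a^2\|g\|^2$ and $a^2\|f\|^2$ are at most a universal constant $\kappa$.*

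*Proof:* Let $W$ and $W'$ be independent copies of $\Phi\Phi^*$, with $\Phi$ Gaussian of size $K\times2K$. Let $\Omega$ be a Haar unitary matrix of size $2K$. Take $\hat H,W,W',\Omega$ independent, and set

$$
a=\|W^{-1/2}\hat HW'^{-1/2}\|,\qquad \Xi=a^{-1}W^{-1/2}\hat HW'^{-1/2},
$$

$$
U=\Omega\begin{pmatrix}I\\0\end{pmatrix},\qquad
V=\Omega\begin{pmatrix}\Xi\\(I-\Xi^*\Xi)^{1/2}\end{pmatrix},\qquad
G=W^{1/2}U^*,\qquad F=VW'^{1/2}.
$$

Then $U^*V=\Xi$, so $aGF=\hat H$. Given $(\hat H,W,W')$, each of $U$ and $V$ is a uniformly distributed isometry. By the polar decomposition of a Gaussian matrix, $G$ and $F$ have the required conditional laws.

Let $\Lambda=\|W^{-1}\|$ and $\Lambda'=\|W'^{-1}\|$, so that $a^2\le\|\hat H\|^2\Lambda\Lambda'$. The quantity $1/(W^{-1})_{11}$ is the squared distance from the first row of $\Phi$ to the span of the others. It has the Gamma$(K+1)$ law, whence $\mathbb E[(W^{-1})_{11}^K]=1/K!$.

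Moreover, $(W^{-1})_{11}\ge\Lambda|y_1|^2$, where $y$ is the top unit eigenvector of $W^{-1}$. By unitary invariance its direction is uniform and independent of $\Lambda$, and $\mathbb E|y_1|^{2K}=\binom{2K-1}{K}^{-1}$. Hence

$$
\mathbb E\Lambda^K\le\binom{2K-1}{K}\Big/K!\le(4e/K)^K .
$$

As $K\ge2$, this gives $(\mathbb E\Lambda^2)^{1/2}\le4e/K$.

Row $i$ of $G$ has squared norm $W_{ii}$, and $\mathbb EW_{ii}^2=2K(2K+1)\le5K^2$. Given $(\hat H,W,W')$, a row of $F$ has expected squared norm $\mathrm{tr}(W')/(2K)$. Finally, $\mathbb E\|\hat H\|^2=O(K)$ by the standard norm bound for matrices with independent subgaussian entries [17, Sec. 4.4]. Independence and the Cauchy–Schwarz inequality now bound all three expectations by a universal constant. ∎

**An ideal block**

Consider $r=2^d$ bands indexed by $s\in\{0,1\}^d$. Draw $\hat H$. Conditionally on it, draw $2d$ independent triples $(G_\ell^e,F_\ell^{1-e},a_\ell^e)$ from Lemma D.1, for $\ell\le d$ and $e\in\{0,1\}$.

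Band $s$ has cross gains $\hat H$, fresh independent Gaussian direct gains $H_{ii}^{(s)}$, and relay gains $(G_\ell^{s_\ell},F_\ell^{s_\ell})$ for group $\ell$. These matrices all come from different triples. Each band therefore has exactly the law assumed in the theorem.

Define

$$
J_\ell(s)=\{s':\ s'_\ell\ne s_\ell,\ \ s'_k=s_k\text{ for all }k>\ell\}.
$$

This set has $2^{\ell-1}$ elements, and $J_1(s),\dots,J_d(s)$ partition the bands other than $s$. In band $s$, each relay of group $\ell$ sends $a_\ell^{s_\ell}$ times the sum of its observations over $J_\ell(s)$. Because $a_\ell^eG_\ell^eF_\ell^{1-e}=\hat H$, the effective matrices of the block are

$$
E_{ii}=[H_{ii}],\qquad E_{ij}=\hat H_{ij}\mathbf 1\mathbf 1^{\mathsf T}\quad(j\ne i),
$$

where $\mathbf 1$ is the all-ones vector. Let $\Pi$ be an $(r-1)\times r$ matrix with orthonormal rows and $\Pi\mathbf 1=0$. After applying $\Pi$, flat power gives user $i$ the block rate

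$$
\psi_i=\log\det\big(\Pi(\Sigma_i+PE_{ii}E_{ii}^*)\Pi^*\big)-\log\det(\Pi\Sigma_i\Pi^*)\ \ge0 .
$$

We bound the signal and noise terms separately. All maximal minors of $\Pi$ have modulus $r^{-1/2}$. The Cauchy–Binet formula and the arithmetic–geometric mean inequality give

$$
\det(\Pi E_{ii}E_{ii}^*\Pi^*)=\frac1r\sum_s\prod_{s'\ne s}|H_{ii}^{(s')}|^2\ge\prod_s|H_{ii}^{(s)}|^{2(r-1)/r}.
$$

Since $\mathbb E\log|H_{ii}^{(s)}|^2>-1$, the first term of $\psi_i$ has mean at least $(r-1)\log P-r$.

Write $\Sigma_i=I+\sum_\ell\Sigma_{i,\ell}$, where $\Sigma_{i,\ell}$ is due to group $\ell$. The noise that this group forwards into band $s$ depends on $s$ only through $(s_\ell,\dots,s_d)$. Thus $\Sigma_{i,\ell}$ has rank at most $r2^{1-\ell}$. By Lemma D.1, its expected trace is at most $r2^{\ell-1}\kappa$.

Since $\Sigma_i\succeq I$, we have $\det(\Pi\Sigma_i\Pi^*)\le\det\Sigma_i\le\prod_\ell\det(I+\Sigma_{i,\ell})$. Jensen's inequality then gives

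$$
\mathbb E\log\det(\Pi\Sigma_i\Pi^*)\le r\sum_{\ell\ge1}2^{1-\ell}\log(1+4^{\ell-1}\kappa)\le r\big(4+2\log(1+\kappa)\big).
$$

With $c_1=6+2\log(1+\kappa)$, we conclude that

$$
\mathbb E\psi_i\ge(r-1)\log P-r(c_1-1). \tag{8}
$$

Under the mask, the power spent in the block by relay $m$ of group $\ell$ is at most

$$
\pi_m=\sum_s(a_\ell^{s_\ell})^2\sum_{s'\in J_\ell(s)}\big(1+\mu P\|f_m^{(s')}\|^2\big),
$$

where $f_m^{(s')}$ is its row of source gains in band $s'$. In each term, the scalar and the row belong to the same triple. Hence $\mathbb E\pi_m\le r2^{d-1}\kappa(1+\mu P)$.

**From ideal blocks to the actual bands**

Let $\xi$ collect the gains and scalars of an ideal block. By (8) and monotone convergence, there is a compact set $\mathcal K$ such that, for all $i$,

$$
\mathbb E[\psi_i1_{\{\xi\in\mathcal K\}}]\ge(r-1)\log P-r(c_1-3/4).
$$

The quantities $\psi_i$, $\pi_m$ and $E_{ij}$ are continuous functions of arbitrary gains and scalars. By uniform continuity there is $\eta>0$ with the following property. If the gains of each band of a block $\xi\in\mathcal K$ move by at most $\eta$, with the scalars unchanged, then:

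- each $\psi_i$ decreases by at most $r/4$;
- each $\pi_m$ increases by at most $r\kappa/2$;
- $\|\Pi E_{ij}\|^2\le(4KP\log e)^{-1}$ for $j\ne i$.

Partition the gain space of one band into cubes of diameter $\eta$. Fix a realization of an i.i.d. sequence of ideal blocks for which the strong law of large numbers holds for every cube frequency, every $\psi_i1_{\{\xi\in\mathcal K\}}$ and every $\pi_m$. Take its first $\lfloor Q/r\rfloor$ blocks.

Only finitely many cubes contain bands of blocks in $\mathcal K$. Almost surely, the numbers of ideal bands and of actual bands in each such cube differ by $o(Q)$, because the two kinds of band have the same law. All but $o(Q)$ of the ideal bands in these cubes can therefore be assigned distinct actual bands from the same cube.

Keep the blocks in $\mathcal K$ whose bands are all assigned. On the corresponding actual bands, run the relay rule of the ideal block. Keep the relays silent elsewhere. Only $o(Q)$ blocks of $\mathcal K$ are lost, and $\psi_i$ is bounded on $\mathcal K$. For large $Q$, the power of each relay per band is at most

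$$
2^{d-1}\kappa(1+\mu P)+\kappa/2+o(1)\le2^d\kappa(1+\mu P).
$$

It remains to account for residual interference. Let $\Delta$ be its covariance in a kept block after applying $\Pi$, and put $C=\Pi\Sigma_i\Pi^*\succeq I$. It reduces the block rate by at most

$$
\log\det(C+\Delta)-\log\det C\le\mathrm{tr}(\Delta)\log e .
$$

The other sources have total power at most $(K-1)QP$. These losses therefore sum to at most $Q/4$, for every $\theta_{-i}$. Signals in different blocks are independent, so the block rates add. Uniformly in $i$ and $\theta_{-i}$,

$$
u_i(\theta^{\mathrm{fl}},\theta_{-i})\ge(1-2^{-d})\log P-\Big(c_1-\frac34\Big)-\frac14-\frac14-o(1),
$$

which exceeds the stated bound for large $Q$. The flat allocation satisfies the mask, so the bound also holds at every NE. ∎
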